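\documentclass[pre,preprint,amsmath,amssymb,letterpaper]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{Channel Capacity of Suprathreshold Stochastic Resonance with
$k$-wise Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In suprathreshold stochastic resonance (SSR), $N$ identical threshold
devices receive a common signal, and their outputs are summed. With
independent noise the channel capacity is $0.5\log_2N+O(1)$ bits. This
paper asks how far that value can be exceeded when every $k$ of the
noises are still exactly independent. For each fixed $k$, the capacity
is shown to double asymptotically. For fixed $k\ge4$ it equals
$\log_2N-\Theta\big((\log_2N)^{1-1/r}\big)$, where
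$r=\lfloor\log_2k\rfloor+1$, while for $k\le3$ it equals
$\log_2N+O(1)$. When $k/\log_2N\to\infty$, it is the larger of
$\frac13\log_2(N^2/k)$ and $\frac12\log_2N$, up to $o(\log_2N)$. The
familiar factor of one half therefore holds precisely when
$k\ge N^{1/2-o(1)}$. Each result combines a construction with a matching
bound that is valid for all signals and all $k$-wise independent noises
with a common marginal density.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Suprathreshold stochastic resonance (SSR) is the gain in transmitted
information that noise produces in a summing array of identical
threshold devices~\cite{Stocks}. Without noise all $N$ devices switch
together, and at most one bit is conveyed. Independent noise spreads
their effective thresholds, so that the sum becomes a graded measurement
of the signal.

McDonnell, Stocks and Abbott~\cite{MSA} studied the largest gain
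available in this way. They optimized the signal distribution for a
given noise, and the noise distribution for a given signal, and in both
cases arrived at
\begin{equation}\label{iid}
  C=\tfrac12\log_2\Big(\frac{N\pi}{2e}\Big)+o(1).
\end{equation}
This is about half of what an output with $N+1$ states could carry. With
independent noise the array is a binomial channel, for which
Eq.~(\ref{iid}) is known rigorously~\cite{XieBarron,Favano}. No choice
of the common noise density can improve on it.

What remains to be varied is the joint distribution of the noise. Mutual
independence is a hypothesis about all $N$ devices at once, whereas an
experiment on a neural population may record only $k$ cells at a time.
Suppose that every group of $k$ devices behaves {\em exactly} as in the
independent model, for every stimulus. Our aim is to find how much
information the array can then transmit. We call this capacity $C_k(N)$.

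In Sec.~\ref{s:fixed} we show that no fixed $k$ preserves the factor of
one half in Eq.~(\ref{iid}). One noise distribution brings the mutual
information to $(1-o(1))\log_2N$ for every fixed signal whose relative
entropy from the effective threshold distribution is finite. We also
find the exact order of the loss that cannot be removed. It is bounded
for $k\le3$, and is of order $(\log_2N)^{2/3}$ for $4\le k\le7$, of
order $(\log_2N)^{3/4}$ for $8\le k\le15$, and so on.

In Sec.~\ref{s:growing} we determine the leading term of $C_k(N)$
whenever $k/\log_2N\to\infty$. The factor in front of $\log_2N$ is then
$2/3$ as long as $k=N^{o(1)}$, and it reaches $1/2$ only when $k$ is
about $\sqrt N$. The rest of this section sets up the model, proves two
lemmas used throughout, and reviews earlier work.

\subsection{Information Theoretic Notation}

From now on $\log$ means $\log_2$. We write $H$ for entropy and $I$ for
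mutual information~\cite{Cover}. Since the geometric distribution
maximizes entropy for a given mean, an integer valued random variable
$Z$ satisfies
\begin{equation}\label{maxent}
  H(Z)\le\log(1+\E|Z|)+3.
\end{equation}
Also, the most probable value of a discrete variable $Z$, given $Z'$, is
wrong with probability at most $H(Z|Z')$. This follows from
$1-p\le-\log p$.

\subsection{SSR Model with $k$-wise Independent Noise}

Device $i$ gives output one if $X+\eta_i>\theta$, and zero otherwise.
The receiver sees only the sum, $y$, of the $N$ outputs. The noise
vector is independent of the signal $X$, and is drawn afresh for each
sample. Every $\eta_i$ has the same density $f_\eta$ and distribution
function $F_\eta$. The noise is {\em $k$-wise independent} if any $k$ of
the $\eta_i$ are mutually independent. For $1\le k\le N$ we define
\begin{equation}
  C_k(N)=\sup I(X;y),
\end{equation}
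where the supremum is over all signal distributions and all such noises.
This is nonincreasing in $k$, and $C_N(N)$ is given by Eq.~(\ref{iid}).

\subsection{Describing the Array by a Counting Process, $Y(t)$}

As in~\cite{MSA}, let $Q=1-F_\eta(\theta-X)$ be the probability that a
device is on, given the signal. The variables $U_i=1-F_\eta(\eta_i)$ are
uniform on $[0,1]$ and $k$-wise independent. Put
\begin{equation}
  Y(t)=\#\{i:U_i\le t\},\qquad B(t)=Y(t)-Nt.
\end{equation}
Then $y=Y(Q)$ almost surely, and $I(X;y)=I(Q;y)$.

Conversely, the quantile function of $\eta$ converts any $k$-wise
independent uniform vector $U$, and any $Q\in(0,1)$ independent of it,
into a noise and a signal. The distribution of $Y(t)$ is continuous in
$t$, and mutual information is lower semicontinuous. Hence the supremum
is the same whether $Q$ must have a density or may have any distribution
on $[0,1]$. We allow the latter. In particular, $C_k(N)$ does not depend
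on $f_\eta$.

A polynomial of degree at most $k$ in values of $Y$ is a sum of
functions of at most $k$ of the $U_i$. It therefore has the same
expectation as under independent noise. For example, when $k\ge2$ the
second moment gives
\begin{equation}\label{incr}
  \E|B(t)-B(t')|\le\sqrt{N|t-t'|}.
\end{equation}

\subsubsection{Resolution of the Signal}

Let $J=\lfloor\log_4N\rfloor$. For $0\le j\le J$, the {\em cells of
level $j$} are the intervals $[a4^{-j},(a+1)4^{-j})$ that partition
$[0,1]$, with the last one closed. Let $T_j$ be the cell of level $j$
that contains $Q$.

\begin{lemma}\label{l:res}
For every signal and noise, $I(Q;y)\le H(T_J)+6$.
\end{lemma}

\begin{pf}
As $U$ is independent of $Q$,
\[
  I(Q;y)\le H(T_J)+I(Q;y,U|T_J)\le H(T_J)+H(y|T_J,U).
\]
The difference between $y$ and the value of $Y$ at the left end of $T_J$
is nonnegative and has mean less than $4$. Now apply Eq.~(\ref{maxent}).
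\end{pf}

\subsubsection{Generating Noise by Repeated Splitting}

Our constructions use the binary tree of dyadic subintervals of $[0,1]$,
down to leaves at some depth $D$. Each node $v$ receives a nonnegative
integer count $n_v$, and the root receives $N$. A {\em split} $\Delta_v$
gives the left and right children of $v$ the counts $(n_v+\Delta_v)/2$
and $(n_v-\Delta_v)/2$. Splits are drawn one at a time, parents before
children. The devices are then assigned to the leaves uniformly at
random, subject to the leaf counts, and each $U_i$ is drawn
independently and uniformly within its leaf.

Independent noise results if each $\Delta_v$ is a sum of $n_v$ fresh
independent signs. We call this a {\em binomial split}. Its $a$th
moment, $m_a(n_v)$, vanishes for odd $a$. For even $a$ it is a
polynomial with leading term $(a-1)!!\,n_v^{a/2}$.

\begin{lemma}\label{l:split}
Let the internal nodes carry $k$-wise independent labels $Z_v$, each
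with finitely many values. Suppose that
\begin{equation}\label{condmom}
  \E[\Delta_v^a\mid\text{all labels and earlier splits}]
  =m_a(n_v)+c_{v,a}(Z_v),\qquad1\le a\le k,
\end{equation}
where the $c_{v,a}$ are fixed functions with $\E c_{v,a}(Z_v)=0$. Then
the $U_i$ are uniform and $k$-wise independent.
\end{lemma}

\begin{pf}
Take a polynomial of degree at most $k$ in the leaf counts. Condition on
the labels, and average over the splits in reverse order. At node $v$ we
substitute $(n_v\pm\Delta_v)/2$ for the counts of its children and use
Eq.~(\ref{condmom}). This acts on polynomials as an operator
\[
  {\cal L}_v+\sum_{a=1}^kc_{v,a}(Z_v)\,{\cal L}_{v,a}.
\]
Here ${\cal L}_v$ averages over a binomial split, and does not raise the
total degree. The operator ${\cal L}_{v,a}$ extracts the coefficient of
$\Delta_v^a$, and lowers the total degree by at least one.

Expand the composition of these operators. A term with more than $k$
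factors $c_{v,a}$ vanishes by degree. A term with between $1$ and $k$
such factors has mean zero, because the factors belong to distinct
nodes. Only the purely binomial term remains. Thus the leaf counts have
the multinomial moments up to degree $k$.

Finally, prescribe a leaf for each of $k$ given devices, with leaf $v$
prescribed $a_v$ times. In terms of falling factorials, this event has
probability $\E\prod_v(n_v)_{a_v}/(N)_k$. That is a moment of degree
$k$, so it equals $2^{-Dk}$.
\end{pf}

\subsection{Dependent Noise: Earlier Work and Outline}

Correlations are known to be able to help threshold arrays~\cite{Gora}
and neural populations~\cite{Silveira}. Closest to our question is the
work of Cayco-Gajic, Zylberberg and Shea-Brown~\cite{Cayco}, who varied
triplet correlations in populations of about ten cells while holding the
pairwise statistics fixed. Bounds on the joint entropy of $k$-wise
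independent variables are given in~\cite{Gavinsky}. We know of no
earlier determination of $C_k(N)$ in either of the regimes treated here.

Several of our tools come from the study of limited independence.
P\u{a}tra\c{s}cu and Thorup~\cite{PT} build hash functions by recursive
splitting, and use rare unbalanced splits to restore moments. Our
example for $k\le3$ is an adaptation of theirs. Meng {\it et
al.}~\cite{Meng} drive dyadic splits by $k$-wise independent labels.
Benjamini, Kozma and Romik~\cite{BKR} showed that a $k$-wise independent
walk can be forced into a residue class at selected times, and Boppana
{\it et al.}~\cite{BHLV} found the order of independence for which a sum
can be so confined. Section~\ref{s:lattice} uses that idea and that
theorem.

The main new ingredients for fixed $k$ are a labelling with little
entropy along every path, and a proof that no noise does better than the
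one it generates. That proof iterates a second moment argument of the
kind used to bound the size of $k$-wise independent sample
spaces~\cite{ABI}. Its repeated pairing resembles that of Blum, Kalai
and Wasserman~\cite{BKW}. The constructions are given in
Secs.~\ref{s:fixed} and~\ref{s:growing}, and the upper bounds on
capacity are proved in the Appendix.

\section{The Channel Capacity for Fixed $k$ and Large $N$}\label{s:fixed}

When $Q$ has a density, let $H(Q)$ be its differential entropy. As shown
in~\cite{MSA}, this is minus the relative entropy between the signal
density $f_X(x)$ and $f_\eta(\theta-x)$.

\begin{theorem}\label{t:fixed}
Fix $k\ge4$ and let $r=\lfloor\log k\rfloor+1$. There are positive
constants $a_k$ and $A_k$ such that, for all sufficiently large $N$,
\begin{equation}\label{main}
  a_k(\log N)^{1-1/r}\le\log N-C_k(N)\le A_k(\log N)^{1-1/r}.
\end{equation}
Moreover, for each such $N$ and each $f_\eta$, a single $k$-wise
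independent noise achieves
\begin{equation}\label{universal}
  I(X;y)\ge\log N+H(Q)-A_k(\log N)^{1-1/r}
\end{equation}
for every signal for which $Q$ has a density. For $k\le3$,
$C_k(N)=\log N+O(1)$.
\end{theorem}

We prove Eq.~(\ref{universal}) in the next three subsections. Taking $Q$
uniform then gives the right-hand inequality in Eq.~(\ref{main}). The
left-hand inequality is proved in Appendix~\ref{a:fixed}. In this
section, implied constants depend only on $k$.

\subsection{Labels with Little Entropy on Every Path}

Up to one leaf count, $Y(t)$ is determined by the splits on the path to
$t$. We therefore seek labels that are $k$-wise independent over the
whole tree, but highly redundant along each path.

\begin{lemma}\label{l:labels}
Let $k<2^r$ and $b=\lceil D^{1/r}\rceil$. There are $k$-wise independent
unbiased bits $\xi_v$, indexed by the nodes of depth less than $D$, such
that the bits on any path from the root have joint entropy at most
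$rkb^{r-1}$.
\end{lemma}

\begin{pf}
For $0\le i\le r$, partition these nodes into {\em $i$-blocks}. Two
nodes are in the same $i$-block if their depths lie in one range
$[ab^i,(a+1)b^i)$, with $a$ an integer, and they have the same ancestor
at depth $ab^i$. The partitions are nested. The $0$-blocks are single
nodes, and there is just one $r$-block. An $i$-block has fewer than
$2^{b^i}$ nodes. So there is a map $\pi_i$, from the nodes to the field
$\mathbb{K}_i$ of order $2^{b^i}$, that is injective on each $i$-block.

For $1\le i\le r$ and each $i$-block $P$, independently choose a uniform
random polynomial $g_P$ of degree less than $k$ over
$\mathbb{K}_{i-1}$. Its values at up to $k$ distinct points are
independent and uniform~\cite{Joffe}. Let $P_i(v)$ be the $i$-block of
$v$, and let $[\,\cdot\,]$ denote the first binary coordinate of a field
element. Define
\begin{equation}
  \xi_v=\sum_{i=1}^r\big[g_{P_i(v)}(\pi_{i-1}(v))\big]\pmod2.
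\end{equation}
A path meets at most $b^{r-i}$ of the $i$-blocks, and each of their
polynomials is specified by $kb^{i-1}$ bits. This gives the entropy
bound.

Now let $S$ be a nonempty set of at most $k$ nodes. For some $i\ge1$,
some $i$-block $P$ contains exactly one $(i-1)$-block that meets $S$.
Otherwise the number of blocks meeting $S$ would at least double at each
of the $r$ refinements, and $|S|\ge2^r$. In the sum
$\sum_{v\in S}\xi_v$, the polynomial $g_P$ is then evaluated at distinct
points. It contributes an unbiased bit, independent of all other
contributions. So every parity of between $1$ and $k$ of the bits is
unbiased, which implies that they are unbiased and $k$-wise independent.
\end{pf}

\subsection{Constructing the Noise Distribution}

\subsubsection{A Discrete Substitute for the Gaussian}

We need distinct reals $z_0,\dots,z_k$, and positive {\em dyadic
rational} probabilities $w_0,\dots,w_k$, whose moments up to order $k$
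are those of a standard Gaussian. Gauss--Hermite quadrature provides
these with positive real weights. The derivative of the moments with
respect to the nodes is the matrix $(aw_iz_i^{a-1})$, $1\le a\le k$,
which has rank $k$. By the implicit function theorem, the weights can be
moved to nearby dyadic rationals with sum one, and the nodes adjusted to
retain the moments.

Using a bounded number of independent copies of Lemma~\ref{l:labels}, we
obtain $k$-wise independent labels with $\Prob(Z_v=i)=w_i$. Their joint
entropy on any path is $O(D^{1-1/r})$.

\subsubsection{The Splitting Rule}

Let $\nu_0$ be a large constant, and let $D$ be the largest integer with
$N2^{-D}\ge\nu_0$. Put $A=1+\max_i|z_i|$. For a node $v$, write
$\nu=N2^{-{\rm depth}(v)}$. The construction will ensure that, always,
\begin{equation}\label{range}
  |n_v-\nu|\le3A\sqrt\nu.
\end{equation}
This holds at the root. Suppose it holds at an internal node $v$, with
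$n_v=n$.

Let $d_{v,i}=\lfloor z_i\sqrt\nu\rfloor$, and let $R$ be binomial with
parameters $k+1$ and $1/2$. Since $\E[(-1)^RR^a]=0$ for $a\le k$,
conditioning $R$ on either parity leaves its first $k$ moments
unchanged. Define $p_0(n),\dots,p_k(n)$ by the linear system
\begin{equation}\label{system}
  \sum_{i=0}^kp_i(n)\,\E(d_{v,i}+R)^a=m_a(n),\qquad0\le a\le k.
\end{equation}
Divide equation $a$ by $\nu^{a/2}$. The matrix is then within
$O(\nu^{-1/2})$ of the invertible Vandermonde matrix $(z_i^a)$. By
Eq.~(\ref{range}), the right side is within $O(\nu^{-1/2})$ of the
Gaussian moments. Hence $p_i(n)=w_i+O(\nu^{-1/2})$, and the equation
$a=0$ gives $\sum_ip_i(n)=1$. For a suitable constant $A'$, the number
$\delta=A'\nu^{-1/2}$ therefore satisfies $p_i(n)\ge(1-\delta)w_i$ for
all $i$ and all $n$ allowed by Eq.~(\ref{range}). For large $\nu_0$ we
have $\delta<1$.

Given the label $Z_v=j$, choose an index $i$ with probability
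\begin{equation}\label{choice}
  p_i(n)+(1-\delta)({\bf1}_{\{i=j\}}-w_i).
\end{equation}
These numbers are nonnegative and sum to one, and $i=j$ with probability
at least $1-\delta$. Then set $\Delta_v=d_{v,i}+R$, where a fresh copy
of $R$ is conditioned on the parity that makes $\Delta_v\equiv n\pmod2$.

For large $\nu_0$ we have $|\Delta_v|\le A\sqrt\nu$. Each child's count
is thus within $2A\sqrt\nu\le3A\sqrt{\nu/2}$ of $\nu/2$, so
Eq.~(\ref{range}) persists. In particular all counts are positive, and
the leaf counts are $O(1)$.

By Eqs.~(\ref{system}) and~(\ref{choice}), Eq.~(\ref{condmom}) holds
with
\[
  c_{v,a}(j)=(1-\delta)\Big(\E(d_{v,j}+R)^a
  -\sum_iw_i\,\E(d_{v,i}+R)^a\Big).
\]
This does not depend on $n$, and it has mean zero under the weights
$w_j$. Lemma~\ref{l:split} shows that the noise is exactly $k$-wise
independent.

\subsection{Mutual Information of the Construction}

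Let $\psi_v$ be the tent function supported on $v$, with height $1/2$ at
its midpoint. Linear interpolation of $Y$ between the ends of the leaves
gives $Nt+\sum_v\Delta_v\psi_v(t)$. This differs from $Y(t)$ by at most
one leaf count. Consider
\[
  \hat Y(t)=Nt+\sum_vd_{v,Z_v}\psi_v(t),
\]
which depends only on the labels on the path to $t$. Since
\[
  \E|\Delta_v-d_{v,Z_v}|\le k+1+2A\delta\sqrt\nu=O(1),
\]
we have $\E|Y(t)-\hat Y(t)|=O(D)$. By Eq.~(\ref{maxent}), uniformly in
$t$,
\begin{equation}\label{condent}
  H(Y(t))\le O(D^{1-1/r})+O(\log D)=O(D^{1-1/r}).
\end{equation}

Every leaf contains at least one $U_i$. So $y$ and $U$ together
determine the leaf containing $Q$ up to two possibilities. By Jensen's
inequality, that leaf has entropy at least $D+H(Q)$. Therefore
\[
  H(y)\ge H(y|U)\ge D+H(Q)-1.
\]
Subtracting the bound on $H(y|Q)$ given by Eq.~(\ref{condent}), and
using $D=\log N-O(1)$, proves Eq.~(\ref{universal}).

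\subsection{The Case $k\le3$}

Since $C_k(N)\le\log(N+1)$, a construction for $k=3$ suffices. No labels
are needed. Choose $D$ as above. Call the counts and splits of the
function $\lfloor Nt\rfloor$ {\em nominal}. Each nominal split $d$ lies
in $\{-1,0,1\}$.

At a node whose count is not nominal, use a binomial split. At a node
with nominal count $n$, put $s=\lfloor n^{3/4}\rfloor$ and
$\Delta=d+2sG$, where $G\in\{0,\pm1,\pm2\}$. The first three moments of
$\Delta$ are $0,n,0$ provided that
\[
  \E G=-\frac d{2s},\qquad\E G^2=\frac{n+d^2}{4s^2},\qquad
  \E G^3=-\frac{3dn+d^3}{8s^3}.
\]
Give each nonzero value of $G$ the probability $(n+d^2)/(40s^2)$, which
is of order $n^{-1/2}$. An antisymmetric change of size $O(n^{-3/4})$
then fixes the odd moments. For large $\nu_0$ this is a probability
distribution, and $|\Delta|\le n$. Lemma~\ref{l:split} applies with
$c_{v,a}=0$.

Let $Q$ be uniform on the left ends of the leaves. Let $h$ be the height
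above the leaves of the first split on the path to $Q$ that is not
nominal, with $h=0$ if there is none. Then $\Prob(h=l)=O(2^{-l/2})$ and
$|y-\lfloor NQ\rfloor|=O(2^h)$. Hence
\[
  H(Q|y)\le H(y-\lfloor NQ\rfloor)\le H(h)+\E h+O(1)=O(1),
\]
and $I(Q;y)\ge\log N-O(1)$, as claimed.

\subsection{A Note on the Fisher Information}

For $k\ge2$, the conditional mean and variance of $y$ are exactly those
of the independent model. So is the squared slope of the mean divided by
the variance, which is the Fisher information used in~\cite{MSA}.
Theorem~\ref{t:fixed} shows that these quantities, even together with
any fixed number of higher conditional moments, do not determine the
leading term of the mutual information. The gain comes from the
conditional entropy. For fixed $0<t<1$, the output $Y(t)$ still
fluctuates on the scale $\sqrt N$, but by Eq.~(\ref{condent}) almost all
of its probability lies on $N^{o(1)}$ values.

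\section{Channel Capacity When $k$ Grows with $N$}\label{s:growing}

We next ask how much independence is needed to recover the factor of one
half. In this section, implied constants are absolute.

\begin{theorem}\label{t:growing}
For all $2\le k\le N$,
\begin{equation}\label{lower}
  C_k(N)\ge\max\Big\{\frac13\log\frac{N^2}k,\ \frac12\log N\Big\}-O(1).
\end{equation}
If $N\to\infty$ with $k\le N$ and $k/\log N\to\infty$, then
\begin{equation}\label{growing}
  C_k(N)=\max\Big\{\frac13\log\frac{N^2}k,\ \frac12\log N\Big\}
  +o(\log N).
\end{equation}
\end{theorem}

We prove Eq.~(\ref{lower}) here. The upper bound in Eq.~(\ref{growing})
is proved in Appendix~\ref{a:growing}.

\subsection{Signalling in the Residue of the Output}\label{s:lattice}

We use the following theorem of Boppana, H{\aa}stad, Lee and
Viola~\cite{BHLV}. {\em There is an absolute constant $c>0$ such that,
for integers $q\ge2$ and $1\le k\le cn/q^2$, and any residue modulo $q$,
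there are $n$ unbiased $k$-wise independent bits whose sum always has
that residue.}

Let $c_1$ be a small constant. If $k>c_1\sqrt N$, then Eq.~(\ref{lower})
follows from Eq.~(\ref{iid}). Otherwise, let $M=2^D$ be the largest
power of two not exceeding $(N^2/k)^{1/3}$, and put
\[
  n=N/M,\qquad q=\big\lfloor\sqrt{cn/(2k)}\big\rfloor.
\]
We have $\sqrt{n/k}\ge(N/k^2)^{1/6}\ge M/\sqrt N$. So for small $c_1$,
$q\ge2$ and $M/(q\sqrt N)=O(1)$.

For $0<m<M$, the point $m/M$ is the midpoint of exactly one internal
node $v$. When $v$ is split, the value of $Y$ at its left end is already
known. If $n_v\ge n/2$, use the quoted theorem to choose the count of
the left child so that
\begin{equation}\label{residue}
  Y(m/M)\equiv m\pmod q.
\end{equation}
If $n_v<n/2$, use a binomial split. Either way the first $k$ conditional
moments are binomial, so the noise is $k$-wise independent by
Lemma~\ref{l:split}. By Chebyshev's inequality, Eq.~(\ref{residue})
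fails with probability $O(1/n)$. It holds trivially for $m=0$.

Let $Q=m/M$, with $m$ uniform on $\{0,\dots,M-1\}$, and let
$G=\lfloor(y-nm)/(nq)\rfloor$. By Eq.~(\ref{incr}),
$\E|G|\le1+\sqrt N/(nq)=O(1)$, so $H(G)=O(1)$. The pair $(y,G)$ confines
$m$ to $q$ consecutive integers, and Eq.~(\ref{residue}) selects one of
them. By Fano's inequality and $n\ge N^{1/3}$,
\[
  H(m|y)\le H(G)+1+O(n^{-1}\log M)=O(1).
\]
Thus $I(Q;y)\ge\log M-O(1)$. Together with Eq.~(\ref{iid}), this proves
Eq.~(\ref{lower}).

\subsection{Consequences for the Independent Noise Capacity}

By Theorem~\ref{t:growing}, $C_k(N)=(\frac12+o(1))\log N$ if and only if
$k\ge N^{1/2-o(1)}$. Table~\ref{table} collects the results. They are
asymptotic, and we have not optimized the constants in
Theorem~\ref{t:fixed}. We also have not determined how the leading
factor passes from $1$ to $2/3$, which happens in the range where
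$k\to\infty$ but $k=O(\log N)$.

\begin{table}[ht]
\centering
\caption{Large $N$ capacity of the SSR model with $k$-wise independent
noise.}\label{table}
\begin{tabular}{|c|c|}
\hline
Order of independence & $C_k(N)$\\
\hline
$k\le3$ & $\log N+O(1)$\\
$2^{r-1}\le k<2^r$, with $r\ge3$ fixed &
  $\log N-\Theta\big((\log N)^{1-1/r}\big)$\\
$k/\log N\to\infty$ and $k=N^{o(1)}$ & $(2/3+o(1))\log N$\\
$k=N^{\kappa+o(1)}$, $0<\kappa\le1/2$ & $((2-\kappa)/3+o(1))\log N$\\
$N^{1/2-o(1)}\le k\le N$ & $(1/2+o(1))\log N$\\
\hline
\end{tabular}
\end{table}

\appendix

\section{Derivations}

Throughout this appendix, $s_j=2^{-j}\sqrt N$. By Eq.~(\ref{incr}), this
bounds the mean absolute increment of $B$ within a cell of level $j$.

\subsection{Upper Bound on the Capacity for Fixed $k$}\label{a:fixed}

Here $r\ge3$ is fixed and $k\ge2^{r-1}$. Suppose that the left-hand
inequality in Eq.~(\ref{main}) fails for every $a_k>0$. Then along some
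sequence $N\to\infty$ there are signals and noises with
\begin{equation}\label{contra}
  \Lambda:=\max\{1,\log N-I(Q;y)\}=o(b^{r-1}),\qquad
  b:=\lfloor J^{1/r}\rfloor.
\end{equation}
All limits below are along this sequence. We write $\mu$ for the
distribution of $Q$.

The plan is to show that a fine fluctuation of $B$ is biased, given a
coarse observation of $B$. We then make the observation coarser in
$r-1$ steps, and at each step preserve a bias by doubling the number of
fluctuations multiplied together. At the end nothing is observed, and
$k$-wise independence rules out any bias.

\subsubsection{Choice of Levels}

Let $V$ be uniform on $[0,\sqrt N)$ and independent of $(Q,U)$. The
quantizers $q_j(x)=\lfloor(x+V)/s_j\rfloor$ are nested, and
\begin{equation}\label{dither}
  \E_V|q_j(x)-q_j(x')|=|x-x'|/s_j.
\end{equation}
For $0\le j\le J$, define
\[
  e_j=H\big(q_j(B(Q))\,\big|\,Q,V\big)+\big(2j-H(T_j)\big).
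\]
Both summands are nonnegative and nondecreasing in $j$. The first is at
most $H(y|Q)\le\Lambda+1$. The second is at most $\Lambda+6$, by
Lemma~\ref{l:res}.

For $1\le i\le r-1$, the average of $e_{j+b}-e_{j-2b^i}$ over the
integers $j\in[J/3,2J/3]$ is thus $O(b^i\Lambda/J)=o(b^{i-1})$. Divide
by $b^{i-1}$ and sum over $i$. It follows that some $j_0$ in this range
satisfies
\begin{equation}\label{flat}
  e_{j_0+b}-e_{j_0-2b^i}=o(b^{i-1})\qquad\text{for all }1\le i\le r-1.
\end{equation}
The same bounds hold for each summand of $e_j$ separately.

Put $j_i=j_0-b^i$ for $1\le i\le r-1$, and $j_r=0$. Write
$v_i=T_{j_i}$, so that $v_0\subset v_1\subset\dots\subset v_r=[0,1]$.

\subsubsection{Fine Fluctuations and Coarse Observations}

For a cell $w$ of level $j_0$, with ends $t$ and $t'$, let
\[
  W_w=\frac{2B((t+t')/2)-B(t)-B(t')}{s_{j_0}}.
\]
The numerator is the difference between the counts of the two halves of
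$w$. For a nonempty set $S$ of such cells, put $W_S=\prod_{w\in S}W_w$.
Under independent noise, and given the cell counts $n_w$, the numerators
are independent sums of $n_w$ signs. Also,
$\E\prod_{w\in S}n_w\le s_{j_0}^{2|S|}$. Transferring moments of degree
at most $k$ to our noise gives
\begin{equation}\label{haar}
  \E W_S=0\quad(|S|\le k),\qquad\E W_S^2\le1\quad(2|S|\le k).
\end{equation}
Similarly $\E W_w^2=1$ and $\E W_w^4\le4$, since $k\ge4$. H\"older's
inequality then gives $\E|W_w|\ge1/2$.

For a cell $v$ of level $j_i$, $1\le i\le r-1$, with left end $t_v$, let
$G_v=q_{j_i-b}(B(t_v))$. Let $F_v$ be the list consisting of $V$, $G_v$,
and the $G_u$ for the ancestors $u$ of $v$ at levels
$j_{i+1},\dots,j_{r-1}$. For the cell $[0,1]$, the list consists of $V$
alone.

For a realization of $(U,V)$, let ${\cal A}_v$ be the set of noise
vectors that give the same list $F_v$ with this value of $V$.
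Conditioning on ${\cal A}_v$ refers to the distribution of $U$, with $V$
and the cells held fixed. These events shrink as we descend the tree,
and ${\cal A}_{[0,1]}$ is the whole space.

\begin{lemma}\label{l:typical}
There are nonrandom numbers $p_i=2^{-o(b^i)}$ and $K_i=2^{o(b^i)}$ such
that, with probability at least $1/16-o(1)$ over $(Q,U,V)$, the
following hold for all $1\le i\le r-1$:
\begin{itemize}
\item[(a)] $|\E[W_{v_0}|{\cal A}_{v_1}]|\ge1/4$;
\item[(b)] $\Prob({\cal A}_{v_i}|{\cal A}_{v_{i+1}})\ge p_i$;
\item[(c)] $\mu(v_{i-1})\le2^{-b^i}\mu(v_i)$;
\item[(d)] $\E[W_S^2|{\cal A}_{v_{i+1}}]\le K_i$ for every set $S$ of
$2^{i-1}$ cells of level $j_0$ inside $v_{i-1}$.
\end{itemize}
\end{lemma}

\begin{pf}
We show that (a) has probability at least $1/16-o(1)$, and that each of
the others has probability $1-o(1)$. Let $R_i=q_{j_i-b}(B(Q))$. By
Eqs.~(\ref{incr}) and~(\ref{dither}),
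\begin{equation}\label{close}
  \E|G_{v_i}-R_i|\le2^{-b}.
\end{equation}

(a) By Eq.~(\ref{flat}) with $i=1$, we have
$H(q_{j_0+b}(B(Q))|R_1,Q,V)=o(1)$. Also, $R_1=G_{v_1}$ with probability
$1-o(1)$. So $B(Q)$ can be predicted from $(Q,F_{v_1})$ to within
$2^{-b}s_{j_0}$, with probability $1-o(1)$. For a cell $v$ of level
$j_1$, define
\[
  \rho_v(t)=\inf_\beta\E\min\{1,|B(t)-\beta|/s_{j_0}\},
\]
where $\beta$ ranges over functions of $F_v$. As $Q$ is independent of
$(U,V)$, we have shown that $\E\rho_{v_1}(Q)=o(1)$.

We now extend this to all points of $v_0$. Let $\rho^*$ be the supremum
of $\rho_{v_1}$ over the closure of $v_0$, and fix an integer $g$. By
Eq.~(\ref{incr}), $\rho_{v_1}$ varies by at most $2^{-g}$ on the closure
of a cell of level $j_0+g$. Hence
\[
  \rho^*\le2^{-g}+\sum_z\inf_{t\in z}\rho_{v_1}(t),
\]
where $z$ runs over the $4^g$ cells of level $j_0+g$ in $v_0$.
Eq.~(\ref{flat}) gives $H(T_{j_0+g}|v_0)=2g-o(1)$. By Pinsker's
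inequality, the conditional distribution of $T_{j_0+g}$ is therefore
within $o(1)$ of uniform, in mean total variation. So the sum has
expectation at most $4^g(\E\rho_{v_1}(Q)+o(1))=o(1)$. Since $g$ is
arbitrary, $\E\rho^*\to0$.

Write $W=W_{v_0}$. Predicting $B$ at the ends and the midpoint of $v_0$
gives a function $\hat W$ of $(v_0,F_{v_1})$ such that $W-\hat W\to0$ in
probability. We have
\[
  W\,{\rm sgn}\,\hat W\ge|W|-2\min\{|W|,|W-\hat W|\}.
\]
The minimum has mean $o(1)$, because $\E W^2=1$. Consequently
$\zeta=|\E[W|v_0,F_{v_1}]|$ satisfies $\E\zeta\ge1/2-o(1)$. Since
$\E\zeta^2\le1$, the Cauchy--Schwarz inequality gives
$\E\zeta\le1/4+\Prob(\zeta\ge1/4)^{1/2}$. This proves the claim for (a).

(b) The nonnegative variable
$-\log\Prob({\cal A}_{v_i}|{\cal A}_{v_{i+1}})$ has mean
$H(G_{v_i}|F_{v_{i+1}},Q)$. For $i\le r-2$, Eqs.~(\ref{maxent})
and~(\ref{close}) bound this by $H(R_i|R_{i+1},Q,V)+O(1)$. That is
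$o(b^i)$, by Eq.~(\ref{flat}) with $i+1$ in place of $i$. For $i=r-1$,
the mean is at most $H(R_{r-1}|Q,V)+O(1)\le\Lambda+O(1)=o(b^{r-1})$.
Markov's inequality now supplies $p_i$.

(c) Let $L=2(j_{i-1}-j_i)=(2-o(1))b^i$, and let
$\chi=\log(\mu(v_i)/\mu(v_{i-1}))$. By Eq.~(\ref{flat}),
$\E\chi=L-o(b^{i-1})$. A cell of level $j_i$ contains $2^L$ cells of
level $j_{i-1}$, so $\E(\chi-L)_+\le\E2^{\chi-L}\le1$. Thus
$\E(L-\chi)_+=o(b^i)$, and $\chi\ge b^i$ with probability $1-o(1)$.

(d) The number of sets $S$ is $2^{O(b^{i-1})}$. Let $K_i$ be $b$ times
this number. As $2|S|\le2^{r-1}\le k$, the claim follows from
Eq.~(\ref{haar}), Markov's inequality and a union bound.
\end{pf}

\subsubsection{Doubling the Degree}

For large $N$, fix a realization of $(U,V)$ for which the values of $Q$
satisfying (a)--(d) have $\mu$-measure at least $1/20$. These conditions
depend on $Q$ only through $v_0$. Call a cell of level $j_0$ {\em live}
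if they hold for it. For $1\le i\le r-1$, call a cell of level $j_i$
live if it contains at least $M_i=\lceil2^{b^i/2}\rceil$ live cells of
level $j_{i-1}$.

Every live cell contains a live cell of level $j_0$, so conditions
(b)--(d) apply to it and to its ancestors. By (c), the total measure of
the live cells falls by at most $M_i2^{-b^i}=o(1)$ on passing from level
$j_{i-1}$ to level $j_i$. Hence some cell of level $j_{r-1}$ is live.

Put $\gamma_0=1/4$ and $\gamma_i=p_i\gamma_{i-1}^2/2$, so that
$\gamma_i=2^{-o(b^i)}$ for $i\ge1$. We claim the following for
$0\le i\le r-1$. If $v$ is a live cell of level $j_i$, and $u$ is its
ancestor of level $j_{i+1}$, then some set $S$ of $2^i$ cells of level
$j_0$ inside $v$ satisfies
\begin{equation}\label{bias}
  |\E[W_S|{\cal A}_u]|\ge\gamma_i.
\end{equation}

For $i=0$ this is (a). For $i\ge1$, take $M_i$ live cells $w\subset v$
of level $j_{i-1}$. By induction there are sets $S_w$ inside them, and
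signs $\epsilon_w$, with
$\E[\epsilon_wW_{S_w}|{\cal A}_v]\ge\gamma_{i-1}$. Since
${\cal A}_v\subset{\cal A}_u$, condition (b) and Jensen's inequality
give
\[
  \E\Big[\Big(\sum_w\epsilon_wW_{S_w}\Big)^2\,\Big|\,{\cal A}_u\Big]
  \ge p_iM_i^2\gamma_{i-1}^2=2\gamma_iM_i^2.
\]
By (d), the diagonal terms contribute at most $M_iK_i$. So some pair
$w\ne w'$ has
\[
  |\E[W_{S_w}W_{S_{w'}}|{\cal A}_u]|\ge2\gamma_i-K_i/M_i\ge\gamma_i,
\]
where the last step holds for large $N$ because $M_i\ge2^{b^i/2}$. The
sets $S_w$ and $S_{w'}$ are disjoint, and their union satisfies
Eq.~(\ref{bias}). This completes the induction.

For $i=r-1$ the event ${\cal A}_u$ is the whole space. We obtain
$\E W_S\ne0$ with $|S|=2^{r-1}\le k$, contrary to Eq.~(\ref{haar}). So
Eq.~(\ref{contra}) is impossible, and Theorem~\ref{t:fixed} is proved.

\subsection{Joint Entropy of the Output at Several Signal Values}

For the remainder of the appendix, implied constants are absolute. The
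random shift is no longer needed, and we write
$B_j(t)=\lfloor B(t)/s_j\rfloor$. The next proof approximates a
band-limited function by its Taylor polynomial, a device used for
limited independence in~\cite{KNW}.

\begin{lemma}\label{l:anti}
Let $0=t_0<t_1<\dots<t_\ell\le1/2$ have gaps at least $4^{-j}$. Let
$K\ge0$ be an integer with $j+K\le J$ and $100\ell\,4^K\le k$. Then
\[
  H\big(B_{j+K}(t_1),\dots,B_{j+K}(t_\ell)\big)\ge\ell\,(K-O(1)).
\]
\end{lemma}

\begin{pf}
Put $R=2^K$, $\lambda_i=N(t_i-t_{i-1})\ge R^2$, and
$Z_i=(B(t_i)-B(t_{i-1}))/\sqrt{\lambda_i}$. Prescribing the $\ell$
quantized values forces $|Z_i-z_i|\le1/R$ for certain numbers $z_i$. It
suffices to bound the probability of this event by $(O(1)/R)^\ell$.

Let $\phi_i(z)=\sin(R(z-z_i))/(R(z-z_i))$. Then $\phi_i^2\ge1/2$ where
$|z-z_i|\le1/R$, and the $d$th derivative of $\phi_i$ is bounded by
$R^d$. Take $d=50R^2$, and let $P_i$ be the Taylor polynomial of
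$\phi_i$ at zero, of degree $d-1$. With
$\varepsilon(z)=(Rz)^{2d}/(d!)^2$, we have
$(\phi_i-P_i)^2\le\varepsilon$. So the polynomial
$\Pi_i=2P_i^2+2\varepsilon$ satisfies
\[
  \phi_i^2\le\Pi_i\le4\phi_i^2+6\varepsilon.
\]
The probability in question is at most $2^\ell\,\E\prod_i\Pi_i(Z_i)$.
The product has degree $2d\ell\le k$, so its mean may be computed under
independent noise.

The interval counts are then multinomial. At counts with total $n$, the
ratio of their mass function to that of independent Poisson variables
with means $\lambda_i$ is
\[
  \frac{\Prob\big({\rm Poisson}(N(1-t_\ell))=N-n\big)}
       {\Prob\big({\rm Poisson}(N)=N\big)}=O(1),
\]
because $t_\ell\le1/2$. It remains to show that $\E\Pi_i(Z)=O(1/R)$ when
$Z$ is a standardized Poisson variable with parameter $\lambda\ge R^2$.

The atoms of $Z$ have spacing $\lambda^{-1/2}$ and mass
$O(\lambda^{-1/2})$. As $\phi_i^2\le\min\{1,(R(z-z_i))^{-2}\}$, this
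gives $\E\phi_i(Z)^2=O(1/R)$. Next, $\binom{2d}d\le4^d$ implies
$\varepsilon(z)\le4^{-d}\cosh(4Rz)$. Since $e^u-1-u\le4u^2$ for
$|u|\le4$, the Poisson moment generating function gives
\[
  \E\varepsilon(Z)\le4^{-50R^2}e^{64R^2}\le e^{-5R^2}\le1/R.
\]
\end{pf}

\subsection{Upper Bound on the Capacity for Growing $k$}\label{a:growing}

Assume that $k\le N$ and $k/\log N\to\infty$, and set
\[
  K=\Big\lfloor\log_4\frac k{100J}\Big\rfloor.
\]
Then $K\to\infty$, $K\le J$, and $2K=\log k-o(J)$. The following lemma
says that the output cannot have small entropy at many signal values.

\begin{lemma}\label{l:many}
Let $0\le m<J$. Let ${\cal T}\subset[4^{-m-1},4^{-m})\cap[0,1/2]$
consist of $4^\alpha$ points in distinct cells of level $J$, where
$\alpha\ge0$ is real. If $H(Y(t))\le h$ for all $t\in{\cal T}$, then
\[
  h\ge\min\{\alpha+K,\ J-m\}-o(J),
\]
where the error term depends only on $N$ and $k$.
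\end{lemma}

\begin{pf}
{\em Step 1: a regular subset.} We use a standard uniformization, as
in~\cite{Bourgain}. Put $L=\lceil K^{1/3}\rceil$,
$p=\lfloor(J-m)/L\rfloor$, and $j_i=m+iL$ for $0\le i\le p$. First keep
one point in each occupied cell of level $j_p$. Then, for
$i=p,\dots,1$, classify the occupied cells of level $j_{i-1}$ by their
number of occupied subcells of level $j_i$, rounded down to a power of
two. Keep the class holding the most points, and discard subcells until
each of its cells has exactly that power of two.

This loses a factor of at most $4^L(4L+2)^p=2^{o(J)}$. The remaining set
${\cal T}'$ occupies $M_i$ cells of level $j_i$, all holding equally
many points. Here $M_0=1$, each ratio $M_i/M_{i-1}$ is an integer at
most $4^L$, and $\log_4M_p\ge\alpha-o(J)$.

Let $a_j$ be the average of $H(B_j(t))$ over $t\in{\cal T}'$. The
quantizers are nested, so $0\le a_{j+1}-a_j\le1$. Also, $a_J\le h$.

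{\em Step 2: entropy gained below one level.} Fix $i$. Write $j=j_i$,
$K'=\min\{K,J-j\}$, and $c_i=\sum_{l=0}^iM_l/M_i\ge1$. We claim that
\begin{equation}\label{gain}
  a_{j+K'}-a_j\ge K'-O(Lc_i).
\end{equation}
We may assume $K'\ge1$. Choose one point of ${\cal T}'$ in each occupied
cell of level $j$, and list these in increasing order. Cut the
subsequences of odd and of even rank into consecutive groups of at most
$J$ points, using at most $2+M_i/J$ groups in all. The gaps within a
group, including the gap from zero, are at least $4^{-j-1}$. Apply
Lemma~\ref{l:anti} with $j+1$ and $K'-1$. The joint entropies of
$B_{j+K'}$ on the groups sum to at least $M_i(K'-O(1))$.

To bound the joint entropy of $B_j$ on a group, describe its first value
and its successive differences, and use Eqs.~(\ref{maxent})
and~(\ref{incr}). The first value costs at most $iL+O(1)$ bits. A
difference between two points in a common cell of level $j_l$ costs at
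most $(i-l)L+O(1)$ bits. That is $O(1)$ bits, plus $L$ for each of the
levels $j_1,\dots,j_i$ that separates the two points. Level $j_l$
separates at most $2M_l$ of the successive pairs. So the joint entropies
of $B_j$ sum to at most
\[
  (2+M_i/J)(iL+O(1))+O(M_i)+2L\sum_{l\le i}M_l=O(Lc_iM_i),
\]
where we used $iL\le J$ and $i\le\sum_{l\le i}M_l$.

For each group, the difference between the two joint entropies is at
most the sum of $H(B_{j+K'}(t)|B_j(t))$ over its points. Sum over the
groups, and average over a uniform choice of the point in each cell.
This gives Eq.~(\ref{gain}).

{\em Step 3: counting levels.} Call $i\ge1$ {\em branching} if
$M_i\ge2M_{i-1}$. There are at least $(\alpha-o(J))/L$ branching
indices. From $c_i=1+c_{i-1}M_{i-1}/M_i$ we have $c_i-c_{i-1}\le1$
always, and $c_i-c_{i-1}\le2-c_i$ when $i$ is branching. Since
$c_p\ge c_0$, the $c_i$ at branching indices sum to at most $2p$. At
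most $2p/L$ of them exceed $L$. Let ${\cal G}$ consist of $0$ and the
branching indices with $c_i\le L$. Then $L|{\cal G}|\ge\alpha-o(J)$.

Consider the set of integers
\[
  \Omega=\bigcup_{i\in{\cal G}}\big[j_i,\min\{j_i+K,J\}\big).
\]
A minimal subcover has overlap at most two, and so uses $O(J/K)$ of
these intervals. On each, the nonnegative terms $1-(a_{j+1}-a_j)$ sum to
$O(L^2)$, by Eq.~(\ref{gain}). Therefore
\[
  h\ge\sum_{j\in\Omega}(a_{j+1}-a_j)\ge|\Omega|-O(JL^2/K)
  =|\Omega|-o(J).
\]
If $\Omega=[m,J)$, we are done. Otherwise, the first integer of $[m,J)$
missing from $\Omega$ is $j_i+K$ for some $i\in{\cal G}$, and no
$j_{i'}$ with $i'\in{\cal G}$ lies in $(j_i,j_i+K]$. Then
$[j_i,j_i+K)$, and the intervals $[j_{i'},j_{i'}+L)$ for
$i'\in{\cal G}\setminus\{i,p\}$, are disjoint subsets of $\Omega$. Hence
$|\Omega|\ge K+(|{\cal G}|-2)L\ge K+\alpha-o(J)$.
\end{pf}

To complete the proof of Theorem~\ref{t:growing}, classify each
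$t\in[0,1]$ by three items: whether $t\le1/2$; the largest integer
$m\le J$ with $\min\{t,1-t\}<4^{-m}$; and $h=\lceil H(Y(t))\rceil$.
There are $O(J^2)$ classes, so conditioning on the class of $Q$ lowers
the mutual information by at most $O(\log J)$. We may therefore assume
that $Q$ lies in one class. Reflecting $Q$ and $U$ about $1/2$ if
necessary, we may also assume that $Q\le1/2$.

Now $\E y\le4^{J-m+1}$. If $m=J$, Eq.~(\ref{maxent}) gives
$I(Q;y)=O(1)$. Otherwise, let ${\cal T}$ contain one point of the class
from each cell of level $J$ that the class meets, and write
$|{\cal T}|=4^\alpha$. By Lemma~\ref{l:res}, Eq.~(\ref{maxent}) and
$H(y|Q)\ge h-1$,
\begin{equation}\label{two}
  I(Q;y)\le2\alpha+O(1),\qquad I(Q;y)\le2(J-m)-h+O(1).
\end{equation}
Apply Lemma~\ref{l:many}. If $J-m\le\alpha+K$, the second bound gives
$I(Q;y)\le J+o(J)=\frac12\log N+o(\log N)$. If not, it gives
$I(Q;y)\le2J-\alpha-K+o(J)$. Adding two thirds of this to one third of
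the first bound in Eq.~(\ref{two}) eliminates $\alpha$, and leaves
\[
  I(Q;y)\le\frac{4J-2K}3+o(J)=\frac13\log\frac{N^2}k+o(\log N).
\]
The error terms are uniform in the signal and the noise, so
Eq.~(\ref{growing}) follows.

\end{document}
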